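\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\Reg}{\mathtt{R}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ramp}{\operatorname{ramp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\title{Regularization Is Not Universal for Online Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether every online learnable problem can be learned by regularization. For online linear optimization with centrally symmetric action and loss sets, the answer is known to be yes. We show that in general it is no. We construct one problem of prediction with expert advice whose minimax regret is $\tilde\Theta(\sqrt T)$, and on which Follow The Regularized Leader has linear regret for every regularizer, even on realizable i.i.d.\ data. The failure persists if the learner uses any finite number of regularizers, tunes learning rates and reweights past rounds in any data-dependent way, and averages the results. It therefore covers Follow The Perturbed Leader, exponential weights with any prior, and regularized empirical risk minimization in the statistical setting. The same separation occurs over a centrally symmetric polytope of dimension polynomial in $T$.
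\end{abstract}

\section{Introduction}

An online learning problem is described by a tuple $(\Xcal,\Ycal,\Zcal,\Hcal,\ell)$. In each of $T$ rounds, the learner sees an instance in $\Xcal$, commits to a distribution over the prediction space $\Zcal$, and then sees a label in $\Ycal$. Its regret is the amount by which its expected total loss, measured by a bounded function $\ell$, exceeds that of the best hypothesis in $\Hcal\subseteq\Zcal^{\Xcal}$. The problem is \textit{online learnable} if regret $o(T)$ can be guaranteed.

The classical theory says that a problem is learnable because of sequential uniform convergence \citep{RST15}, and that the way to learn it is regularization. The first half of this account does not extend to arbitrary losses, since some learnable problems have no uniform convergence \citep{HMRST23}. \citet{RST23} replaced it by showing that a tuple is learnable exactly when its sequential minimax dimension (SMdim) is finite at every scale. Their generic learner runs multiplicative weights over experts that it manufactures from the observed labels, and it bears little resemblance to Follow The Regularized Leader (FTRL). This leaves the second half of the account in question.
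\begin{center}
Can every online learnable problem be learned by regularization?
\end{center}

There are good reasons to expect so. Randomization turns any loss into a linear one, and for linear losses \citet{SST11} proved that a suitable regularizer always gives a nearly optimal rate. \citet{GSJ25} later made this tight up to a constant in finite dimension. Moreover, in the best known example of statistical learning without uniform convergence, regularization is precisely what succeeds \citep{SSSS10}. However, both universality theorems assume centrally symmetric action and loss sets, and the loss vectors of a general tuple have no such symmetry. To our knowledge, it was not known whether this assumption is needed.

Even if no single regularizer works, one might hope that the usual adaptive devices would close the gap.
\begin{center}
Does it suffice to tune learning rates, reweight the data, and combine several regularizers?
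\end{center}

\noindent We answer both questions in the negative.
\begin{itemize}
\item[(i)] We construct a single problem with minimax regret $\tilde\Theta(\sqrt T)$ on which FTRL has regret at least $T/60$, for every regularizer and every horizon $T\ge2$. The same bound holds for all of the adaptive variants above.
\item[(ii)] The hard streams are i.i.d.\ and realizable. Hence there is a learnable stochastic \emph{linear} optimization problem on which regularized empirical risk minimization (ERM) fails at every sample size.
\item[(iii)] We realize the separation over a centrally symmetric polytope of dimension $\operatorname{poly}(T)$. Thus asymmetry of the loss set alone destroys the universality of FTRL, at a cost polynomial in the dimension.
\end{itemize}

The predictions in our problem are the nodes of a tree. Descending one level too far slightly lowers the empirical loss and ruins generalization. A regularizer that prevents this at every level must charge more in total than the whole range of the loss. We then run many copies of the tree in parallel. This costs a good learner nothing, while concentration of measure leaves each regularizer useful on only an exponentially small fraction of the data distributions.

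\subsection{Related Works}

The closest negative result that we know is due to \citet{SSK21}, who show that regularized ERM can fail on problems that stochastic gradient descent solves. Their losses are convex only in expectation, and their regularizers act on single predictions. Our losses are linear, our regularizers act on distributions over predictions, and our problem is learnable against an adversary.

In multiclass classification, regularization over $\Hcal$ can fail because every proper learner fails \citep{DS14}. This led to the study of regularizers that depend on the test point, and of their limits \citep{ADDST24,JAD25}. Properness is not an obstacle here, since every available prediction belongs to our comparator class. On the quantitative side, the optimal multiclass regret for arbitrary label spaces was recently determined by \citet{AB26}.

We borrow several ideas. Labels that name a good hypothesis appear in \citet{DSBS11}. Experts that point to past labels are used by \citet{HMRST23} and \citet{RST23}. Nesting exponential weights across scales goes back to \citet{CL99}; see also \citet{CGGG17}. Our lowerbound starts from the cyclic monotonicity of subgradients \citep{Roc66}. It applies because regularized and perturbed leaders are both gradients of convex potentials, a viewpoint developed by \citet{ALST14}.

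\section{Preliminaries}

\subsection{Notation}

We write $[N]=\{1,\dots,N\}$, and $C$ denotes a universal constant whose value may change. For a countable set $\Zcal$, the set $\Pi(\Zcal)$ of distributions on $\Zcal$ is viewed as a subset of $\ell_1(\Zcal)$, and $\ip{f}{a}=\sum_z f(z)a(z)$. For words $z$ and $v$, we write $|z|$ for the length of $z$, $z_{\le j}$ for its prefix of length $\min\{j,|z|\}$, and $z\wedge v$ for the longest common prefix.

We use two standard inequalities. The first is due to \citet{McD89}. If $G$ is a function of $r$ independent variables, and changing one variable changes $G$ by at most $b$, then for $\epsilon>0$,
\begin{equation}\label{eq:mcd}
\mathbb{P}\left[G>\E G+\epsilon\right]\le \exp\left(-2\epsilon^2/(rb^2)\right).
\end{equation}
The second concerns Hedge with rate $\eta$ and uniform prior on $N$ experts (see \citealp{CL06}). On nonnegative loss vectors $x_t$, its weights $p_t$ satisfy
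\begin{equation}\label{eq:hedge}
\sum_t\ip{x_t}{p_t}-\min_j\sum_t x_t(j)\le\frac{\ln N}{\eta}+\frac\eta2\sum_t\ip{x_t^2}{p_t}.
\end{equation}
The weights do not change if a constant is subtracted from all entries of $x_t$.

\subsection{Online Learning as Linear Optimization}

An online linear optimization problem consists of a convex action set $K$ and a set $\Gcal$ of linear gains, uniformly bounded on $K$. In round $t$, the learner plays $a_t\in K$ and then observes $g_t\in\Gcal$. Its regret is
\[
\sup_{a\in K}\sum_{t=1}^T\ip{g_t}{a}-\sum_{t=1}^T\ip{g_t}{a_t}.
\]
We write $\Reg_T$ for the minimax expected regret.

We only need tuples in which $\Xcal$ is a single point, $\Hcal=\Zcal$ is countable, and $\ell$ takes values in $[0,1]$. We call the elements of $\Zcal$ \emph{experts}. Such a tuple is the linear problem with $K=\Pi(\Zcal)$ and gains $g_y=1-\ell(y,\cdot)$ for $y\in\Ycal$.

\subsection{Regularized Learners}

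A \emph{regularizer} is any function $\psi:K\to\reals\cup\{+\infty\}$. It need not be convex, bounded or computable.

\begin{definition}[Leader]\label{def:leader}
Given gains $g_1,\dots,g_n$ and $\delta\ge0$, an action $a\in K$ with $\psi(a)<\infty$ is a $\delta$-leader for $\psi$ if there are weights $\eta_1,\dots,\eta_n\ge0$, not all zero, such that
\[
\sum_{s=1}^n\eta_s\ip{g_s}{a}-\psi(a)\ \ge\ \sup_{b\in K}\Big\{\sum_{s=1}^n\eta_s\ip{g_s}{b}-\psi(b)\Big\}-\delta\sum_{s=1}^n\eta_s .
\]
A leader is a $0$-leader.
\end{definition}

\begin{definition}[Regularized Learner]\label{def:reg}
A learner is regularized with budget $q\in\mathbb{N}$ if it has the following form. Before the game, it fixes $q$ regularizers, possibly at random and with knowledge of $T$. In each round $t\ge2$, it plays a point in the closed convex hull of all their leaders given $g_1,\dots,g_{t-1}$. This point may be selected using the past in any way.
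\end{definition}

In particular, the learner chooses its own weights and breaks its own ties. Definition~\ref{def:reg} includes the following methods.
\begin{itemize}
\item FTRL and dual averaging, with a different regularizer in each round and with adaptive learning rates. Optimistic FTRL with the previous gain as its hint is also included.
\item Exponential weights with any prior and any adaptive temperature.
\item Follow The Perturbed Leader \citep{KV05} with any perturbation law. Here the regularizers are random linear functions.
\item Mirror descent without a projection step, that is, $\nabla\psi(a_{t+1})=\nabla\psi(a_t)+\eta_tg_t$.
\item Any method that mixes such learners after running them on windows, subsamples or discounted versions of the stream.
\end{itemize}
A fixed default action, such as one played after a restart, is a leader for the regularizer that is finite only at that action. In the statistical setting, we call a learning rule regularized if its output on a sample of size $n$ is the action of a regularized learner in round $n+1$. Regularized ERM with cross-validation over any finite set of regularizers is an example.

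\section{A Learnable Problem That Resists Regularization}\label{sec:construction}

Fix integers $m,r\ge1$ and a power of two $D\ge128$, and put $L=D/16$. Let $V$ be the tree of words of length at most $D$ over the alphabet $\{0,1\}^m$. For $z\in V$ and $i\in[m]$, let $z[i]\in\{0,1\}^{|z|}$ list the $i$th bits of the letters of $z$.

A \emph{basic label} is a triple $(v,i,s)$ with $v\in V$, $|v|<D$, $i\in[m]$ and $s\in\{0,1\}^D$. It defines two functions on $V$:
\[
\err_{i,s}(z)=\ind\{z[i]\text{ is not a prefix of }s\},
\]
\[
\ramp_v(z)=
\begin{cases}
0&\text{if $z$ properly extends $v$,}\\[2pt]
\min\big\{1,\ (|v|+1-|z\wedge v|)/L\big\}&\text{otherwise.}
\end{cases}
\]
Its \emph{basic loss} is $\frac12(\err_{i,s}+\ramp_v)$.

\begin{definition}[The Problem $P(m,D,r)$]
The experts are the tuples $z=(z^1,\dots,z^r)\in V^r$. A label is an $r$-tuple of basic labels. The loss of $z$ is the average over $c\in[r]$ of the $c$th basic loss evaluated at $z^c$.
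\end{definition}

\begin{definition}[The Problem $P^\star$]
The experts and the labels of $P^\star$ are the disjoint unions of those of the components $P(m,2^m,r)$, over $m\ge7$ and $r\ge1$. An expert has loss $1$ on every label from another component.
\end{definition}

To see the idea, take $r=1$ and hide a word $\omega$ of length $D$. Suppose that each label names the same prefix $v$ of $\omega$ and reveals $s=\omega[i]$ for a random $i$. Predicting $v$ costs only $1/(2L)$. Some one-letter extensions of $v$ have empirical loss zero, but choosing one means guessing a letter that is mostly unknown. To prefer $v$, a regularizer must charge about $1/(2L)$ for the extra letter. It cannot do so at all $16L$ levels, because the losses are bounded by $1$.

\section{Bounding Minimax and Regularized Regret}

Our main result shows that $P^\star$ is learnable at the usual rate, and that no regularized learner makes progress on it.

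\begin{theorem}[Regularization Is Not Universal]\label{thm:main}
The problem $P^\star$ has the following properties.
\begin{itemize}
\item[(i)] For every $T$, we have $\sqrt T/C\le\Reg_T\le C\sqrt T\ln^{3/2}(2T)$.
\item[(ii)] For every $T\ge2$ and every regularized learner with any finite budget, there is a distribution over labels such that the expected regret on $T$ i.i.d.\ labels is at least $T/60$. One expert has loss zero on the whole support of this distribution.
\item[(iii)] For every $n\ge1$, some learning rule has expected excess risk at most $C\ln^{3/2}(2n)/\sqrt n$ on all distributions, given $n$ samples. Every regularized rule has expected excess risk at least $1/30$ on some realizable distribution.
\end{itemize}
\end{theorem}

A $\gamma$-shattered tree of depth $d$, in the sense of \citet{RST23}, forces regret $\gamma d$ in $d$ rounds. Part (i) therefore bounds the SMdim of $P^\star$ at scale $\gamma\le1$ by $C\gamma^{-2}\ln^3(2/\gamma)$, and their generic learner succeeds on $P^\star$. By part (ii), its data-dependent experts cannot be replaced by any finite collection of regularizers.

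The proof rests on two lemmas. The first says that losses on a tree are easy to learn if they decrease only along a few paths, even when those paths are announced after the prediction.

\begin{lemma}[Tree Learner]\label{lem:tree}
Suppose that, after predicting in round $t$, the learner is shown a loss $f_t:V\to[0,1]$ and a list $S_t$ of at most $B$ words, where $B\ge1$. Suppose also that
\[
f_t(z')\ \ge\ f_t(z)-\frac1L\,\ind\{z'\text{ is a prefix of a word in }S_t\}
\]
whenever $z'$ extends $z$ by one letter. Then some learner has regret at most $C\sqrt{T\ln(2TB)}\,\ln(2T)$ against $V$. The constant does not depend on $m$ or $D$.
\end{lemma}

The proof is a chaining argument, given in Appendix~\ref{app:tree}.

For the second lemma, let $\omega=(\omega^1,\dots,\omega^r)$ consist of words of length $D$, and let $k\in\{0,\dots,D-1\}^r$. Define $\mathcal{D}_{\omega,k}$ to be the law of the label
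\[
\big(\omega^c_{\le k_c},\ i,\ \omega^c[i]\big)_{c\in[r]},\qquad i\text{ uniform on }[m].
\]
The expert $\omega$ has loss zero on every such label. We allow signed actions and approximate leaders, since both are needed in Section~\ref{sec:sym}.

\begin{lemma}[Failure of Leaders]\label{lem:fail}
Let $\Zcal\supseteq V^r$ be countable, extend the gains of $P(m,D,r)$ by zero to $\Zcal$, and let $K$ be a nonempty convex subset of the unit ball of $\ell_1(\Zcal)$. Assume that
\begin{equation}\label{eq:size}
m\ge2T,\qquad r\ge5D^2\ln\big(10Dq\,(TD+1)^T\big).
\end{equation}
Draw $(\omega,k)$ uniformly, and then draw the labels i.i.d.\ from $\mathcal{D}_{\omega,k}$. Every regularized learner with budget $q$ satisfies
\[
\E\big[1-\ip{g_t}{a_t}\big]\ge\frac1{30}\qquad\text{for all }2\le t\le T .
\]
This remains true if the learner may use $(1/D)$-leaders in place of leaders.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
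We begin with one component $P(m,D,r)$. The function $\err_{i,s}$ never decreases when a letter is appended. The function $\ramp_v$ decreases by at most $1/L$, and only if the longer word is a prefix of a one-letter extension of $v$. So a basic loss satisfies the hypothesis of Lemma~\ref{lem:tree} with $B=2^m$. We use this when $2^m\le T$.

When $2^m>T$, we first raise $\ramp_v$ to $1/L$ on the proper extensions of $v$. The modified loss satisfies the hypothesis with $S_t=\{v\}$, and it exceeds the true loss by an amount in $[0,8/D]$.

In either case, run one copy of the tree learner for each $c\in[r]$ and play the product of their distributions. The regret against $V^r$ is the average of the $r$ regrets, so it is at most
\begin{equation}\label{eq:component}
C\sqrt T\ln^{3/2}(2T)+\frac{8T}{D}\,\ind\{2^m>T\}.
\end{equation}
For the components of $P^\star$ we have $D=2^m$, so the last term is at most $8$.

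To handle the union, define one auxiliary learner for each $s\in[T]$. It plays a fixed expert through round $s$. Afterwards it runs the learner for the component of the label $y_s$, treating labels from other components as the constant loss $1$. An expert has loss $1$ until the first label from its own component arrives. Hence, for each expert, some auxiliary learner has regret against it at most one more than \eqref{eq:component}. Running Hedge over the $T$ auxiliary learners gives the upperbound in (i).

For the lowerbound in (i), take two labels from different components, each having an expert of loss zero, and draw between them uniformly. Any learner has expected gain at most $T/2$. The better of the two experts has expected gain at least $T/2+\sqrt T/C$.

For (ii), take $m=\max\{7,2T\}$, $D=2^m$, and $r$ satisfying \eqref{eq:size}. The expert $\omega$ has gain $1$ in every round. By Lemma~\ref{lem:fail}, the expected regret averaged over $(\omega,k)$ is at least $(T-1)/30\ge T/60$. Some fixed pair $(\omega,k)$ attains at least this average.

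The first claim of (iii) follows from (i) by averaging the online actions. The second is Lemma~\ref{lem:fail} with $t=T=n+1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:fail}}

We compare the regularized objective at $k$ with the objective at a cyclic shift of $k$. Their optimal values are nearly equal, by concentration. This forces every leader to put little weight on the predictions that generalize.

\begin{proof}
Let $k^-$ be obtained by subtracting $1$ from every coordinate of $k$, modulo $D$. It is also uniformly distributed. Let $\zeta(k)$ be the fraction of coordinates with $k_c=0$, so that $\E\zeta(k)=1/D$. Let $i_1,\dots,i_T$ be the sampled indices, and write $v^c=\omega^c_{\le k_c}$. For $z\in V^r$, define
\[
e_t(z)=\frac1r\sum_{c}\err_{i_t,\omega^c[i_t]}(z^c),\qquad
\rho_k(z)=\frac1r\sum_c\ramp_{v^c}(z^c),
\]
\[
u_k(z)=\frac1r\sum_c\ind\{0<\ramp_{v^c}(z^c)<1\}.
\]
Extend these functions by zero to $\Zcal$. Then $-2g_t=e_t+\rho_k-2\cdot\ind_{V^r}$, and $e_t$ does not depend on $k$.

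\medskip\noindent\textbf{Step 1: the effect of the shift.} We claim that on $V^r$,
\begin{equation}\label{eq:shift}
\frac{u_k}{L}-\zeta(k)\ \le\ \rho_k-\rho_{k^-}\ \le\ \frac2L .
\end{equation}
Consider a coordinate with $k_c\ge1$. Let $v=v^c$, let $v'$ be its parent, and let $z\in V$. There are three cases.
\begin{itemize}
\item If $z$ properly extends $v$, then $\ramp_v(z)=\ramp_{v'}(z)=0$.
\item If $z$ properly extends $v'$ but does not properly extend $v$, then $\ramp_{v'}(z)=0$ and $\ramp_v(z)\in\{1/L,2/L\}$.
\item Otherwise $z\wedge v=z\wedge v'$, and so $\ramp_v(z)=\min\{1,\ramp_{v'}(z)+1/L\}$.
\end{itemize}
Thus $\ramp_v(z)-\ramp_{v'}(z)$ lies in $[0,2/L]$, and it is at least $1/L$ when $0<\ramp_v(z)<1$. If instead $k_c=0$, then $\ramp_{v^c}$ takes values in $\{0,1/L\}$ and the shifted ramp takes values in $[0,1]$. The difference then lies between $\frac1L\ind\{0<\ramp_{v^c}<1\}-1$ and $\frac1L$. Averaging over $c$ gives \eqref{eq:shift}.

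\medskip\noindent\textbf{Step 2: one inequality for all leaders.} Condition on $\omega$, on $i_1,\dots,i_T$, and on the learner's internal randomness. This fixes the $q$ regularizers and leaves $k$ uniform. We show that, with probability at least $1/2$, every $(1/D)$-leader $a$ in every round satisfies
\begin{equation}\label{eq:key}
\ip{\rho_k-\rho_{k^-}}{a}+\zeta(k)\ \le\ \frac7D .
\end{equation}

A regularizer whose infimum is not finite has no approximate leaders, so we may assume $\inf\psi=0$ for each $\psi$. For $\lambda>0$ and $w\in[0,1]^T$ with $\sum_sw_s\le1$, let
\[
F_{\psi,w,\lambda}(k)=\inf_{b\in K}\Big\{\Big\langle\sum_sw_se_s+\rho_k-2\cdot\ind_{V^r},\ b\Big\rangle+\lambda\psi(b)\Big\}.
\]
Since $\|b\|_1\le1$ on $K$, this function has four properties.
\begin{itemize}
\item[(a)] It takes values in $[-2,2]$.
\item[(b)] Changing one coordinate of $k$ changes it by at most $1/r$.
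\item[(c)] Replacing $w$ by $w'$ changes it by at most $\|w-w'\|_1$.
\item[(d)] It is nondecreasing in $\lambda$.
\end{itemize}

Let $a$ be a $(1/D)$-leader for $\psi$ with weights $\eta$, padded with zeros to length $T$. Put $w=\eta/\|\eta\|_1$ and $\lambda=2/\|\eta\|_1$. Then $a$ attains the infimum defining $F_{\psi,w,\lambda}(k)$ to within $2/D$. Using the same $a$ in the infimum at $k^-$ gives
\begin{equation}\label{eq:envelope}
\ip{\rho_k-\rho_{k^-}}{a}\ \le\ F_{\psi,w,\lambda}(k)-F_{\psi,w,\lambda}(k^-)+\frac2D .
\end{equation}

We now bound the right side uniformly in $w$ and $\lambda$. Round each entry of $w$ down to a multiple of $1/(TD)$, obtaining $w'$. There are at most $(TD+1)^T$ rounded vectors. By (c), rounding changes the difference in \eqref{eq:envelope} by at most $2/D$.

Fix $\psi$ and $w'$. Group the values of $\lambda$ according to $\lfloor D\,\E_kF_{\psi,w',\lambda}(k)\rfloor$. By (a), there are at most $5D$ groups. For one group, let $\overline F$ and $\underline F$ be the pointwise supremum and infimum of its functions. Both satisfy (b). By (d), they are monotone limits of functions in the group, so $\E\overline F-\E\underline F\le1/D$. Therefore
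\[
G(k)=\overline F(k)-\underline F(k^-)+\zeta(k)
\]
has mean at most $2/D$, and changing one coordinate of $k$ changes it by at most $3/r$. By \eqref{eq:mcd},
\[
\mathbb{P}\left[G(k)>3/D\right]\le\exp\left(-\frac{2r}{9D^2}\right).
\]
There are at most $5Dq(TD+1)^T$ choices of $\psi$, $w'$ and a group. By \eqref{eq:size} and a union bound, all the corresponding values $G(k)$ are at most $3/D$ with probability at least $1/2$. On this event, which we call $\mathcal{E}$, inequality \eqref{eq:key} follows from \eqref{eq:envelope}.

Inequality \eqref{eq:key} defines a closed halfspace. Hence on $\mathcal{E}$ it also holds for the actions $a_2,\dots,a_T$.

\medskip\noindent\textbf{Step 3: the loss of the learner.} Fix $t\ge2$. Let $\mu$ and $\nu$ be the positive and negative parts of the restriction of $a_t$ to $V^r$. Put $\beta=1-\|\mu\|_1$, so that $\|\nu\|_1\le\beta$. By \eqref{eq:shift},
\[
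\ip{\rho_k-\rho_{k^-}}{a_t}\ \ge\ \frac{\ip{u_k}{\mu}}{L}-\zeta(k)-\frac{2\beta}{L}.
\]
Combining this with \eqref{eq:key} and $D=16L$, we obtain
\begin{equation}\label{eq:safe}
\ip{u_k}{\mu}\le2\beta+\frac7{16}\qquad\text{on }\mathcal{E}.
\end{equation}

Now drop the conditioning of Step 2. Let $\mathcal{F}$ be generated by the first $t-1$ labels and the learner's randomness. It determines $a_t$, $k$, the words $v^c$, and hence $u_k$. Given $\mathcal{F}$, the index $i_t$ is new with probability at least $1/2$, because $m\ge2T$. In that case the $i_t$th bit of letter $k_c+1$ of $\omega^c$ is uniform.

Consequently, a word with $\ramp_{v^c}=0$, that is, a proper extension of $v^c$, errs with conditional probability at least $1/4$. Its expected basic loss is at least $1/8$. A word with $\ramp_{v^c}=1$ has basic loss at least $1/2$. Thus $\E[\ell(y_t,z)\mid\mathcal{F}]\ge(1-u_k(z))/8$ for every $z\in V^r$.

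Since gains are nonnegative and vanish outside $V^r$, we have $1-\ip{g_t}{a_t}\ge\beta+\ip{\ell(y_t,\cdot)}{\mu}$. Therefore
\[
\E\big[1-\ip{g_t}{a_t}\mid\mathcal{F}\big]\ \ge\ \beta+\frac{\|\mu\|_1-\ip{u_k}{\mu}}8 .
\]
The right side is always nonnegative. By \eqref{eq:safe}, on $\mathcal{E}$ it is at least $\beta+\frac18\left(\frac9{16}-3\beta\right)\ge\frac9{128}$. Since $\mathbb{P}[\mathcal{E}]\ge1/2$, its expectation is at least $9/256>1/30$.
\end{proof}

\section{Regularization and Symmetry}\label{sec:sym}

The problem $P^\star$ has infinitely many experts, and its action set is a simplex. One may suspect that Theorem~\ref{thm:main} depends on one of these features.
\begin{center}
Is regularization universal over symmetric action sets of moderate dimension?
\end{center}
The answer is again no.

\begin{theorem}[Separation in Polynomial Dimension]\label{thm:poly}
For all $T\ge2$ and $q\ge1$, there are $n\le(T+\ln q)^C$, a centrally symmetric polytope $K\subset\reals^n$, and a finite set $\Gcal\subset\reals^n$ with $|\ip{g}{a}|\le2$ on $\Gcal\times K$, such that the following hold.
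\begin{itemize}
\item[(i)] $\Reg_T\le C\sqrt T\ln^{3/2}(2T)$.
\item[(ii)] Every regularized learner with budget $q$ has expected regret at least $T/120$ on some i.i.d.\ stream.
\end{itemize}
\end{theorem}

The proof, in Appendix~\ref{app:poly}, writes the loss as a short sum of equality tests and replaces each test by an inner product. The dimension remains polynomial in $T$ even for a budget of $2^T$ regularizers. A polynomial dimension is also necessary. By John's theorem, FTRL with a quadratic regularizer has regret $O(\sqrt{nT})$ on any symmetric $K\subset\reals^n$ with gains bounded as above.

Theorem~\ref{thm:poly} shows that the universality theorems for regularization cannot dispense with the symmetry of the loss set. Under that symmetry, the adversary can reverse any advantage that one action has over another. Without it, a word can almost dominate all of its extensions, and a learner can use this to ignore a class that is otherwise unlearnable.

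Any result of this kind must limit how the regularizer depends on the data, since every action is a leader for some regularizer. Definition~\ref{def:reg} leaves the weights unrestricted and allows any prescribed number of bits for selecting the regularizer. It does not cover regularizers with a separately fitted parameter for each coordinate. It also does not cover mirror descent when its Bregman projection onto $K$ is active, because the projection adds a data-dependent normal vector to the cumulative gain. We leave the following question open.
\begin{center}
Is every learnable online linear optimization problem learnable by projected mirror descent?
\end{center}

Finally, domination also settles the open question of \citet{RST23}, who asked whether learnability over a Helly space forces their $p$-shattering dimension to be finite. Appendix~\ref{app:helly} gives a counterexample on four points.

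\newpage
\appendix

\section{Proof of Lemma~\ref{lem:tree}}\label{app:tree}

Put $\Lambda=\ln(2TB)$ and $\eta=\sqrt{\Lambda/T}$. If $\eta>1/2$, the trivial regret bound $T$ suffices, so assume $\eta\le1/2$. Let $J\ge1$ be the largest integer with $2^J\le\min\{2D,1/\eta\}$. Then $2^{J-1}\le T$ and $J\le C\ln(2T)$. For $0\le j\le J$, put $h_j=2D/2^j$, so that $h_j/L=32\cdot2^{-j}$.

\medskip\noindent\textbf{Scripts.} For $j\in[J]$, a \emph{script of level $j$} is a list of at most $2^{j-1}$ instructions $(t,b,d)$, where $t\in[T]$, $b\in[B]$ and $d\in\{h_j,2h_j,\dots,D\}$. A script starts at the empty word. The instruction $(t,b,d)$ moves it, after round $t$, to the prefix of length $d$ of the $b$th word of $S_t$. The instruction is ignored if this prefix does not exist. Instructions for the same round are executed in order. The position of a script in round $t$ is thus known before the prediction is made. The number of scripts of level $j$ is at most
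\[
(T^2B+1)^{2^{j-1}}\le\exp(2^j\Lambda).
\]

A \emph{chain} of length $j$ is a sequence $\sigma=(s_1,\dots,s_j)$ in which $s_i$ is a script of level $i$. We define its position $b_t(\sigma)$ recursively. The empty chain stays at the empty word. The position of $(s_1,\dots,s_j)$ is that of $s_j$, provided this word extends $b_t(s_1,\dots,s_{j-1})$ by at most $h_j$ letters. Otherwise it is $b_t(s_1,\dots,s_{j-1})$. Appending an empty script to a chain does not change its position.

\medskip\noindent\textbf{Some chain tracks the comparator.} Fix $z\in V$. Let $\pi_t$ be the longest prefix of $z$ that is also a prefix of a word in $S_1,\dots,S_{t-1}$, or the empty word if there is none. Let $\pi^j_t$ be the prefix of $\pi_t$ obtained by rounding its length down to a multiple of $h_j$.

The word $\pi^0_t$ is always empty. For $j\ge1$, the word $\pi^j_t$ changes at most $D/h_j=2^{j-1}$ times. If it changes after round $t$, its new value is a prefix of a word in $S_t$. So some script $s_j$ of level $j$ has position $\pi^j_t$ in every round. Since $\pi_t^j$ extends $\pi_t^{j-1}$ by $0$ or $h_j$ letters, the chain $(s_1,\dots,s_J)$ has position $\pi^J_t$.

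On the path from $\pi_t^J$ to $z$, the loss $f_t$ can decrease only on entering a prefix of $\pi_{t+1}$. Hence
\[
f_t(\pi^J_t)-f_t(z)\ \le\ \frac{|\pi_{t+1}|-|\pi_t|+h_J-1}{L}.
\]
By the choice of $J$, either $h_J=1$ or $h_J/L\le64\eta$. Summing over $t$ gives
\begin{equation}\label{eq:track}
\sum_t f_t(\pi^J_t)-\sum_tf_t(z)\ \le\ 16+64\sqrt{T\Lambda}.
\end{equation}

\medskip\noindent\textbf{Competing with all chains.} We attach a learner to every chain. The learner of a chain $\sigma$ of length $J$ plays $b_t(\sigma)$. The learner of a chain of length $j<J$ runs Hedge with rate $\eta_j=2^j\eta$ over the learners of its one-script extensions. It feeds Hedge their expected losses and plays the resulting mixture. Our final learner is that of the empty chain.

Let $\kappa_j\ge0$ be the least number that bounds the regret of the learner of each chain $\sigma$ of length $j$ against every chain of length $J$ extending $\sigma$. Then $\kappa_J=0$.

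Fix $\sigma$ of length $j<J$. Let $x_t$ be the vector of expected losses of the learners of its extensions, minus the smallest such loss. The entries of $x_t$ lie in $[0,1]$. Each of these learners plays only words that extend $b_t(\sigma)$ by at most $\sum_{i>j}h_i\le h_j$ letters. So the smallest loss is at least $f_t(b_t(\sigma))-h_j/L$. On the other hand, completing $\sigma$ with empty scripts shows that the learner of $\sigma$ has total loss at most $\sum_tf_t(b_t(\sigma))+\kappa_j$. Its Hedge weights $p_t$ therefore satisfy
\[
\sum_t\ip{x_t^2}{p_t}\ \le\ \sum_t\ip{x_t}{p_t}\ \le\ 32\cdot2^{-j}\,T+\kappa_j .
\]
There are at most $\exp(2^{j+1}\Lambda)$ extensions, so \eqref{eq:hedge} yields
\[
\kappa_j\ \le\ \kappa_{j+1}+\frac{2\Lambda}{\eta}+16\eta T+\frac{\eta_j}2\kappa_j
\ =\ \kappa_{j+1}+18\sqrt{T\Lambda}+\frac{\eta_j}{2}\kappa_j .
\]
Since $\sum_{j<J}\eta_j\le1$, we have $\prod_{j<J}(1-\eta_j/2)\ge1/2$. Unrolling the recursion gives $\kappa_0\le36J\sqrt{T\Lambda}$. Adding \eqref{eq:track} proves the lemma. \qed

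\section{Proof of Theorem~\ref{thm:poly}}\label{app:poly}

Take $m=2T$. Let $D$ be the least power of two that is at least $\max\{128,\sqrt T\}$, and let $r$ be the least integer satisfying \eqref{eq:size}. All three parameters are polynomial in $T+\ln q$. We approximate the gains of $P(m,D,r)$ by inner products in low dimension.

\medskip\noindent\textbf{Equality tests.} An \emph{equality test} is a function $\ind\{A(y)=A'(z)\}$ of a basic label $y=(v,i,s)$ and a word $z$. We have
\[
1-\err_{i,s}(z)=\sum_{i'=1}^m\sum_{d=0}^D\ind\big\{(i,s_{\le d})=(i',z[i'])\big\}.
\]
Also, $\ramp_v(z)=H(|v|,|z|,|z\wedge v|)$ for a function $H$ with values in $[0,1]$. Setting $H(k,d,-1)=0$ and telescoping in the last argument gives
\[
\ramp_v(z)=\sum_{k,d}\ \sum_{j=0}^{\min\{k,d\}}\big(H(k,d,j)-H(k,d,j-1)\big)\,
\ind\big\{(|v|,d,v_{\le j})=(k,|z|,z_{\le j})\big\}.
\]
So one minus the basic loss is a linear combination of $Q=O(mD+D^3)$ equality tests, one of them constant, with coefficients in $[-1,1]$. The tests involve $\exp(O(mD))$ distinct symbols.

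\medskip\noindent\textbf{The embedding.} Put $\xi=1/(2DQ)$. Assign to the symbols unit vectors of dimension $O(\xi^{-2}mD)$ such that distinct symbols have inner product at most $\xi$ in absolute value. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality and a union bound.

Replace each test by the inner product of its two symbols. Concatenate these vectors over the $Q$ tests and the $r$ coordinates, placing the coefficients and the factor $1/r$ on the label side. This gives vectors $\tilde g_y,\phi_z\in\reals^n$ with $n\le(T+\ln q)^C$ and
\[
\big|\ip{\tilde g_y}{\phi_z}-g_y(z)\big|\le\frac1{2D}\qquad\text{for every label $y$ and every $z\in V^r$.}
\]
Let $U$ be the unit ball of $\ell_1(V^r)$ and let $\Phi a=\sum_za(z)\phi_z$. Set $K=\Phi U$ and $\Gcal=\{\tilde g_y\}$. Then $K$ is a centrally symmetric polytope, and
\begin{equation}\label{eq:approx}
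\big|\ip{\tilde g_y}{\Phi a}-\ip{g_y}{a}\big|\le\frac1{2D}\qquad\text{for all }a\in U.
\end{equation}
In particular, the regret of a sequence $(a_t)$ in $U$ and the regret of $(\Phi a_t)$ in $K$ differ by at most $T/D$.

\medskip\noindent\textbf{Upperbound.} The original gains are nonnegative, so the best action in $U$ is a single expert. Run the learner of \eqref{eq:component}, feeding it any label consistent with the observed vector, and map its actions through $\Phi$. The regret is at most $C\sqrt T\ln^{3/2}(2T)+9T/D$. This proves (i).

\medskip\noindent\textbf{Lowerbound.} By \eqref{eq:approx}, every preimage in $U$ of a leader for $\psi$ is a $(1/D)$-leader for $\psi\circ\Phi$ under the original gains. Since $U$ is compact, each action of a regularized learner on $K$ has a preimage in the closed convex hull of these approximate leaders. This preimage can be chosen using only the past. Lemma~\ref{lem:fail} applies to the resulting learner on $U$, and gives it expected regret at least $T/60$ under some $\mathcal{D}_{\omega,k}$. The expected regret on $K$ is then at least $T/60-T/128\ge T/120$. \qed

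\section{A Learnable Class with Infinite $p$-Shattering Dimension}\label{app:helly}

Write $\mathtt{B}(y,\alpha)=\{z:\ell(y,z)\le\alpha\}$. The $p$-shattering dimension of \citet{RST23} at scale $\gamma$ uses $p$-ary trees of instances whose edges carry such balls. At each node, the $p$ balls must have empty intersection after their radii are increased by $\gamma$. Along each path, some hypothesis must predict inside all the balls. The question is whether learnability implies that this dimension is finite at every scale, when $p$ is the Helly number of the balls and is finite.

Let $\Ycal=\Zcal=\{0,1,0',1'\}$. For $y\in\{0,1\}$, set
\[
\ell(y,y)=0,\qquad\ell(y,y')=0.3,\qquad\ell(y,1-y)=0.6,\qquad\ell(y,(1-y)')=1.
\]
Let the labels $0'$ and $1'$ give loss zero to every prediction. Take $\Xcal$ infinite and $\Hcal=\{0',1'\}^{\Xcal}$. On every label, a uniform prediction from $\{0,1\}$ has expected loss no larger than that of any hypothesis. So $\Hcal$ is learnable with regret zero.

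For $\gamma<0.3$, the balls $\mathtt{B}(0,0.3+\gamma)=\{0,0'\}$ and $\mathtt{B}(1,0.3+\gamma)=\{1,1'\}$ are disjoint. The Helly number $p$ is therefore at least $2$, and it is finite because $\Zcal$ is finite. Build a $p$-ary tree of any depth with a new instance at each level. At each node, give one edge the ball $\mathtt{B}(0,0.3)$ and the other edges the ball $\mathtt{B}(1,0.3)$. Every path is realized by $\Hcal$, so the dimension is infinite.

\end{document}
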